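# A Precision Wall That No Budget Moves: Constant-Step Adaptive Optimizers Erase Weak Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer that misses a weak direction is usually taken to be slow or noisy, faults that a longer run or an average of the iterates would cure. We prove that Adam-type methods have a third fault, which neither cures. In full batch, at a constant step size $\eta$ and denominator constant $\varepsilon$, the oscillation of the strong directions acts on the weak parameters as an explicit penalty. Below a signal strength of order $\min(\eta^{4/3},\eta^3/\varepsilon)$, the weak parameters converge to zero even when they start at their true values, and the run circles a strict saddle forever. Above a strength of the same order they are kept. With one weak parameter we find the threshold exactly.

These all-time results hold near solutions whose strong directions settle on an attracting two-cycle. We verify this condition on Gaussian matrix sensing with one strong direction and on nonnegative diagonal networks with any number, for RMSProp, for NAdam with any momentum, and for Adam with small momentum. The results need $\eta^{5/3}\lesssim\varepsilon\ll\eta$, or only $\varepsilon\ll\eta$ with one weak parameter. For Adam with standard momentum we prove a decay inequality on the same scale, valid on any stretch of a run that stays at the edge of stability without large spikes.

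## 1 Introduction

Kyo (2026c) measures how weak a direction can be before an optimizer fails to recover it within a budget, and calls this limit the precision wall. When the denominator constant is large enough to make the solution stable, the wall is a relaxation time and rises with the budget. With the default constant on matrix sensing the wall is lower, and in the grafted Shampoo runs it did not rise with the budget. The explanation offered is that the strong directions oscillate and, through the measurements, inflate the denominator of the weak ones. An inflated denominator only slows a direction down. This leaves open whether a first-order wall can be permanent, and where such a wall would lie.

Our main result is that there is a permanent wall, at signal strength

$$\sigma\asymp\min\bigl(\eta^{4/3},\ \eta^3/\varepsilon\bigr).$$

Below it the optimizer removes a direction that it has already learned (Section 4). The factor loses rank, so no average of late iterates restores the direction. The threshold is far above $\eta^2$, the shift that an oscillation of amplitude $\eta$ causes at a nondegenerate minimum.

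A rough calculation shows where the scale comes from. Let a weak parameter $w$ fit a signal $\sigma$ through $w^2$. The strong oscillation adds about $\pm\eta$ to its residual, so its gradient is about $(w^2-\sigma\pm\eta)w$. Two steps of size $\gamma$ multiply $w$ by about $1-2\gamma(w^2-\sigma)-\gamma^2\eta^2$. The last term is a weight decay, and adaptivity enlarges it, because a small gradient receives the large step $\gamma\approx\eta/(\eta|w|+\varepsilon)$. Up to constants, a nonzero rest point needs

$$\sigma=w^2+\frac{\eta^3}{\eta|w|+\varepsilon},$$

and the minimum of the right side is the wall. We prove this for the discrete algorithm, in any dimension and uniformly in time.

Section 2 defines the problem, and Section 3 finds when the strong directions settle on a two-cycle. Section 4 gives the wall. Section 5 drops the two-cycle, which is unstable for Adam at $\beta_1=0.9$, and proves a weaker statement there. Discussion, related work and limitations follow, and the appendices hold the proofs.

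## 2 Problem and Measurement

**The problem.** The parameters form a strong block $u\in\mathbb R^d$ and a weak block $w\in\mathbb R^p$, with loss

$$\mathcal L(u,w)=\tfrac12\bigl|h(u)+Q(w)-\omega^2y\bigr|^2,\qquad Q(w)_j=w^\top C_jw. \tag{1}$$

Here $h:\mathbb R^d\to\mathbb R^N$ is smooth with $h(0)=0$, and the $C_j$ are symmetric. The weak signal is $\omega^2y$, with $y$ fixed and the scale $\omega$ defined below. Except in Theorem 3, $J=h'(0)$ is injective. Let $H=J^\top J$, and let $\Pi$ project onto the orthogonal complement of the range of $J$. Put $B(r)=2\sum_jr_jC_j$, so that the weak gradient at residual $r$ is $B(r)w$.

The main example is matrix sensing:

$$\mathcal L(U)=\tfrac12\bigl|\mathcal A(UU^\top-M^\ast)\bigr|^2,\qquad U\in\mathbb R^{V\times D},\qquad M^\ast=q_1q_1^\top+\sigma M_2. \tag{2}$$

The measurements are $\mathcal A(X)_j=\langle A_j,X\rangle$, where $A_j$ is the symmetric part of a matrix with independent $\mathcal N(0,1/N)$ entries. The vector $q_1$ has unit length, and $M_2\succeq0$ has rank $D-1$ with $M_2q_1=0$. The smallest nonzero eigenvalue of $M_2$ is $1$, with unit eigenvector $q_D$. This is (1) with first column $q_1+u$ and remaining columns $w$. Multiplying the loss by a constant only rescales $\varepsilon$.

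A second example is the diagonal network $\frac12|X(x\odot x-x^\ast\odot x^\ast)|^2$, where $w$ holds the coordinates on which $x^\ast$ is small.

**Optimizers.** With gradient $g_t$ and all operations taken by coordinate,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$n_t=(1-\nu)g_t+\nu m_t,\qquad x_{t+1}=x_t-\eta\,\frac{n_t}{\sqrt{v_t}+\varepsilon},$$

where $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\varepsilon>0$. Adam (Kingma and Ba, 2015) has $\nu=1$, NAdam (Dozat, 2016) has $\nu=\beta_1$, and RMSProp has $\beta_1=0$. We omit bias correction. Put

$$k_1=\frac{1-\beta_1}{1+\beta_1},\qquad k_2=\frac{1-\beta_2}{1+\beta_2},\qquad k=1-\nu+\nu k_1,\qquad \rho=\frac{k\eta}2.$$

The length $\rho$ will be the amplitude of the oscillation. For Adam at $\beta_1=0.9$ it equals $\eta/38$.

**Scales.** Define $\omega>0$, $a$ and $\theta_\eta$ by

$$\omega^2(\rho\omega+\varepsilon)=\rho^3,\qquad a=\frac{\omega^2}\rho,\qquad\theta_\eta=\frac{\rho\omega}{\rho\omega+\varepsilon}. \tag{3}$$

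Then $\omega^2\asymp\min(\rho^{4/3},\rho^3/\varepsilon)$. All limits are taken with

$$\eta\to0,\qquad\varepsilon/\eta\to0,\qquad\theta_\eta\to\theta.$$

In this limit $a\to0$ and $\rho/a=\omega+\varepsilon/\rho\to0$. Unless stated, $\beta_1$ and $\beta_2$ are fixed and $\theta<1$, which means that $\varepsilon/\rho^{5/3}$ stays bounded below.

Write $u=\rho\xi$ and $w=\omega W$, and write the residual in (1) as $\rho r$. Divide strong gradients by $\rho$ and weak gradients by $\rho\omega$, and scale the buffers to match. The rescaled gradients are $G^u=h'(u)^\top r$ and $G^w=B(r)W$, and the update is exactly

$$\xi_{t+1}=\xi_t-\frac2k\,\frac{n^u_t}{\sqrt{v^u_t}+\varepsilon/\rho},\qquad W_{t+1}=W_t-\frac{2a}k\,\frac{n^w_t}{\theta_\eta\sqrt{v^w_t}+1-\theta_\eta}. \tag{4}$$

From here on, all buffers are the rescaled ones.

**The wall.** Following Kyo (2026c), an estimate $X$ of $M^\ast$ has error $e(X)=|(X-M^\ast)q_D|/\sigma$, and it recovers the weakest direction if $e(X)\le0.05$. A single iterate carries the oscillation itself, which is easy to remove, so we allow averaging. Recovery is proved for the two-step average $\bar U_t=(U_t+U_{t+1})/2$. Failure is proved for every average of late iterates.

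## 3 Where the Strong Directions Settle

In the limit, the strong block runs the optimizer on $\frac12\xi^\top H\xi$ with step size $2/k$ and no denominator constant. For $z\in\{\pm1\}^d$ let $H_z=\mathrm{diag}\bigl(z_i(Hz)_i\bigr)$. If $H_z\succ0$, this limit has the two-cycle

$$\xi_t=(-1)^tz,\qquad m_t=(-1)^tk_1Hz,\qquad v_t=(Hz)^2. \tag{5}$$

We call the cycle *attracting* if its linearization has spectral radius below $1$. Its *basin* is then the open set of states, with $v>0$, whose orbits converge to (5).

**Proposition 1.**

(a) *Suppose $H\preceq H_z$, as holds when $z_iz_jH_{ij}\ge0$ for all $i,j$. Then the cycle is attracting for RMSProp, for Adam with $\beta_1\le3-2\sqrt2$, and for NAdam with any $\beta_1$ and $\beta_2\ge0.6$.*

(b) *For RMSProp the cycle is attracting if and only if $2\beta_2H\prec(1+\beta_2)H_z$. If $\beta_2<1/(2d-1)$, every $H\succ0$ has such a $z$.*

(c) *For Adam no such cycle is attracting when $2k_1^2+k_1k_2\le1$, as at $(\beta_1,\beta_2)=(0.9,0.999)$.*

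Appendix A gives the proof. The condition $H\preceq H_z$ says that $zz^\top$ solves the max-cut semidefinite program that Cohen et al. (2025) associate with RMSProp.

On the cycle the residual is $\pm Jz$. The weak block feels it through the symmetric *coupling matrix*

$$K=B(Jz).$$

For example, take a diagonal network whose design $X$ has nonnegative, linearly independent columns. Part (a) applies, with $z$ the signs of the strong coordinates of $x^\ast$. The matrix $K$ is invertible as soon as each weak column overlaps some strong column.

## 4 Main Result: Erasure Below a Computable Threshold

Let $P(b)=\theta|b|+1-\theta$ and $\psi(b)=\int_0^bx\,dx/P(x)$. Define

$$\Phi(W)=F(W)+\sum_{i=1}^p\psi\bigl((KW)_i\bigr),\qquad F(W)=\tfrac12\bigl|\Pi(Q(W)-y)\bigr|^2. \tag{6}$$

The term $F$ is the loss left once the strong block has adjusted. The second term is the penalty created by the oscillation. It equals $\frac12|KW|^2$ at $\theta=0$ and tends to $\|KW\|_1$ as $\theta\to1$.

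Let $\Gamma(W)$ be the positive diagonal matrix with entries $\frac2k\gamma\bigl((KW)_i\bigr)$, where

$$\gamma(b)=\frac1{P(b)}\Bigl(1-kk_2\frac{\theta|b|}{P(b)}\Bigr).$$

**Theorem 1.** *Suppose that the cycle (5) is attracting and $K$ is invertible. Let the rescaled initial state converge as $\eta\to0$, with strong part in the basin, weak position $W_0$, and any weak buffers. Let $\widehat W(\tau)$ solve*

$$\widehat W'=-\Gamma(\widehat W)\nabla\Phi(\widehat W),\qquad\widehat W(0)=W_0.$$

(a) *For each $\tau$, $\max_{t\le\tau/a^2}|W_t-\widehat W(a^2t)|\to0$. Over the whole infinite run,*

$$\sup_{0\le t'\le t<\infty}\bigl[\Phi(W_t)-\Phi(W_{t'})\bigr]\to0.$$

(b) *If $\widehat W$ tends to a strict local minimum of $\Phi$, then $\sup_{t\ge0}|W_t-\widehat W(a^2t)|\to0$.*

(c) *If $\widehat W$ tends to $0$ and $K^2\succ(1-\theta)B(\Pi y)$, there are $c,C>0$ such that, for all small $\eta$,*

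$$|w_t|\le C\omega\,e^{-ca^2t}\qquad\text{for every }t\ge0.$$

(d) *There is $c_0>0$, independent of $\theta$, such that the hypotheses of (c) hold for every $W_0$ when $|y|\le c_0$.*

In part (c) the weak block converges exactly to zero at a fixed step size. Suppose $y=Q(W^\ast)$ with $\Pi y\ne0$. Then ${W^\ast}^\top B(\Pi y)W^\ast=2|\Pi y|^2>0$, so the loss has negative curvature at the best nearby point with $w=0$. The run can thus leave a global minimizer and circle a strict saddle forever. Since the initial state need only converge, this happens on an open set of initial states.

With one weak parameter the threshold has a closed form.

**Corollary 1.** *In Theorem 1 let $p=1$, $Q(w)=w^2\mathbf q$ and $\kappa=|\Pi\mathbf q|^2>0$. Let the signal be $\sigma\mathbf q$ with $\sigma/\omega^2$ fixed, and start at the true value $w_0=\sqrt\sigma$. Put*

$$f(w)=w^2+\frac{K^2\rho^3}{2\kappa\,(|K|\rho w+\varepsilon)},\qquad\sigma_c=\min_{w\ge0}f(w).$$

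*If $\lim\sigma/\sigma_c<1$, then $w_t\to0$ for all small $\eta$. If $\lim\sigma/\sigma_c>1$, then $w_t$ eventually stays within $o(\omega)$ of the largest root of $f(w)=\sigma$.*

*If $\beta_1^2<\beta_2$ and the weak buffers start at zero, the case $\theta=1$ is allowed too, so $\varepsilon$ may be arbitrarily small. The first conclusion then reads $\limsup_t|w_t|=o(\omega)$, and*

$$\sigma_c\sim3\Bigl(\frac{|K|}{4\kappa}\Bigr)^{2/3}\rho^{4/3}.$$

In the last case the fitted value $w^2$ falls to $\sigma/3$ as $\sigma$ decreases to the threshold, and then jumps to zero.

For Gaussian matrix sensing we can check every hypothesis on the instance.

**Theorem 2.** *In (2) let $\mu_q=\|q_1\|_1\min_i|q_{1,i}|>0$ and $N\ge C_1V\bigl(D+\mu_q^{-2}\log V\bigr)$, where $C_1$ is an absolute constant. Use an optimizer listed in Proposition 1(a). With probability at least $1-1/V$, the cycle with $z=\mathrm{sign}(q_1)$ is attracting, $K$ is invertible, and there are $0<c<C$, depending on the instance but not on $\theta$, with the following property.*

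*Fix $\sigma/\omega^2>0$, start as in Theorem 1, and take $\eta$ small.*

(a) **Erased.** *If $\sigma\le c\,\omega^2$, the last $D-1$ columns of $U_t$ converge to zero from every $W_0$, including their true values. If $X$ is any average of sufficiently late products $U_tU_t^\top$, or is formed from an average of sufficiently late factors, then $e(X)\ge1-o(1)$.*

(b) **Kept.** *If $\sigma\ge C\omega^2$ and these columns start at their true values, then $e(\bar U_t\bar U_t^\top)\le0.05$ for every $t\ge1/a$.*

(c) **Never learned.** *If $(1-\theta)\sigma/\omega^2\le c$, that is, asymptotically $\sigma\le c\rho^3/\varepsilon$, these columns converge to zero from every sufficiently small $W_0$.*

At $D=2$ the target belongs to the power-law family of Kyo (2026c), with $\sigma=2^{-s}$. For these runs the error crosses $0.05$ at

$$s=\min\Bigl\{\tfrac43\log_2\tfrac1\rho\ +\ \max\bigl(0,\log_2\tfrac{\varepsilon}{\rho^{5/3}}\bigr)\Bigr\}+O(1)=\log_2\omega^{-2}+O(1),$$

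however large the budget is.

## 5 Standard Momentum and Several Strong Directions

Theorem 1 leaves out two cases. Adam at its default momentum has no attracting cycle of the form (5). A factor with several strong columns has a rotation gauge, so $J$ has a kernel. The next result covers both, without assuming any form for the oscillation.

Let $\mathcal M$ be a compact set of zeros of $h$, near which $h'$ has constant rank. In matrix sensing with a restricted isometry, $\mathcal M$ can be the rotation orbit of any number of strong columns. Write $s_{\min}$ for the smallest singular value. In this section $\beta_2$ may depend on $\eta$.

**Theorem 3.** *Run Adam with any fixed $\beta_1\in[0,1)$, and fix $C_0$. Suppose that $|y|$ and the initial buffers are at most $C_0$, that $|m^w_{-1}|\le C_0|W_0|$, and that for $0\le t\le T$*

$$\mathrm{dist}(u_t,\mathcal M)\le C_0\rho,\qquad|W_t|\le C_0,\qquad\min_iv^u_{t,i}\ge1/C_0.$$

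*There are $c,C>0$, independent of $\eta$, $\beta_2$, $y$ and $T$, such that for small $\eta$ and all $t\le T$,*

$$|w_t|\le C|w_0|\exp\Bigl(-a^2\sum_{j<t}\Bigl[c\,s_{\min}\bigl(B(r_j)\bigr)^2-C\Bigl(|y|+a+\frac\rho a+\frac{1-\beta_2}{a^2}\Bigr)\Bigr]\Bigr).$$

The hypotheses describe a run that neither spikes far above its natural amplitude nor falls quiet. Suppose also that $1-\beta_2=o(a^2)$ and that $s_{\min}(B(r_j))^2$ has a time average bounded below. Then every signal below a constant times $\omega^2$ decays geometrically. Such runs exist for every $\beta_1$, for long enough to remove any fixed fraction of the weak block.

**Corollary 2.** *Let $J$ be injective, $H\preceq H_z$, $K$ invertible, $\theta\in(0,1)$ and $1-\beta_2\le a^5$. Start Adam, with any $\beta_1$, from*

$$\xi_0=z,\qquad m^u_{-1}=-k_1Hz,\qquad\sqrt{v^u_{-1,i}}+\varepsilon/\rho=|(Hz)_i|,$$

*with zero weak buffers. If $|W_0|$ and $|y|$ are below a positive constant, there are $c,C>0$ such that, for each $\tau$ and all small $\eta$,*

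$$|w_t|\le C|w_0|e^{-ca^2t}\qquad\text{for }t\le\tau/a^2.$$

## 6 Discussion

**What the constant sets.** Kyo (2026c) finds that one constant sets the wall, by fixing the step once it dominates the denominator. Our results show that it also matters far below the stability limit, where it is negligible in every strong denominator. It still caps the step of the weak parameters, and with it the strength of the penalty. Table 1 lists the regimes.

*Table 1. The weakest signal that a run keeps.*

| Constant | Threshold | Penalty | Source |
|---|---|---|---|
| $\varepsilon>\rho\,\lambda_{\max}(H)$ | set by the budget | none | Kyo (2026c) |
| $\rho^{5/3}\ll\varepsilon\ll\rho$ | $\asymp\rho^3/\varepsilon$ | quadratic in $w$ | Theorems 1 and 2 |
| $\varepsilon\asymp\rho^{5/3}$ | $\asymp\rho^{4/3}$ | between quadratic and linear | Theorems 1 and 2 |
| $\varepsilon\ll\rho^{5/3}$, $p=1$ | $\asymp\rho^{4/3}$ | linear in $\lvert w\rvert$ | Corollary 1 |

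**Learning is harder than keeping.** In Corollary 1, zero is stable for $\sigma<f(0)=K^2\rho^3/(2\kappa\varepsilon)$. For $\theta\in(0,1)$ this value exceeds $\sigma_c$. Between the two, a run keeps the direction if it starts with it, and never acquires it if it starts close enough to zero.

**What the loss hides.** An erased direction costs $O(\omega^4)$ in loss, while the oscillation costs order $\rho^2$. The ratio is $a^2\to0$, so the loss curve gives no warning. Averaging the weights removes the oscillation but leaves the erasure, so it cannot replace a smaller step size here.

## 7 Related Work

**Precision walls.** Kyo (2026a) introduces the wall and relates it to the denominator constant. Kyo (2026b) derives the scalar period-two orbit and proposes that it puts a floor under weak denominators. Kyo (2026c) raises the wall by suppressing the oscillation. The idea that measurement coupling carries the oscillation to the weak directions comes from these papers. We add that the transmitted oscillation moves and then destroys the rest point.

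**The edge of stability.** Cohen et al. (2022) document the adaptive edge of stability. Bock and Weiß (2019) and Fong and Yang (2026) study two-cycles of Adam, and Loh et al. (2026) study RMSProp on quadratics past the threshold. We claim no novelty for the cycle itself.

That an oscillation pushes its center down the gradient of the curvature is the self-stabilization of Damian et al. (2023). The central flows of Cohen et al. (2025) and the rod flow of Regis and Chewi (2026) model this effect for adaptive methods, and our penalty is an instance of it. What is new here is the singular scale on which it defeats a weak signal, the resulting loss of rank, and a proof for the algorithm at all times. The stabilization of an unstable point by fast forcing is classical, as in Kapitza's inverted pendulum.

**Saddles and sparsity.** Gradient descent with a small step avoids strict saddles (Lee et al., 2016), and Staib et al. (2019) prove escape results for noisy adaptive methods. Chen et al. (2023) show that minibatch noise can collapse SGD onto invariant sets, whereas our runs have no noise. Li et al. (2025) find a square-root penalty for Adam under label noise, which selects among exact fits. The penalty here gives up the fit. For small $\varepsilon$, the equation $f(w)=\sigma$ is the stationarity condition of $L_{1/2}$ regularization in the variable $w^2$ (Xu et al., 2012).

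## 8 Limitations

1. **Local results.** We start near solutions in which the weak directions have their own parameters. We prove nothing from a random initialization, or for rotations that mix weak and strong columns, to which Adam is sensitive (Singh, 2026). We have not determined the extent of the basin, which also constrains the strong buffers.
2. **Default Adam.** At $\beta_1=0.9$ we have no unconditional all-time theorem. Theorem 3 assumes that no large spike occurs, and Corollary 2 has a special start and a finite horizon. Both need $\beta_2$ close to $1$ to give decay.
3. **Matrix sensing.** Theorem 2 has one strong direction, a spectrum with two scales, and more measurements than the experiments of Kyo (2026c). It does not forecast the last-iterate walls measured there.
4. **Very small constants.** The range $\varepsilon\ll\eta^{5/3}$ is covered only for one weak parameter.
5. **Scope.** The results are asymptotic in $\eta$, and we ran no experiments. Shampoo, zeroth-order methods and minibatches are not covered.

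## References

- Bandeira (2018). Random Laplacian matrices and convex relaxations. *Found. Comput. Math.*
- Bock and Weiß (2019). Non-convergence and limit cycles in the Adam optimizer. *ICANN.*
- Candès and Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory.*
- Chen, Kunin, Yamamura and Ganguli (2023). Stochastic collapse. *NeurIPS.*
- Cohen et al. (2022). Adaptive gradient methods at the edge of stability. arXiv:2207.14484.
- Cohen, Damian, Talwalkar, Kolter and Lee (2025). Understanding optimization in deep learning with central flows. arXiv:2410.24206.
- Damian, Nichani and Lee (2023). Self-stabilization. *ICLR.*
- Dozat (2016). Incorporating Nesterov momentum into Adam. *ICLR Workshop.*
- Fong and Yang (2026). Adam at the edge of stability. arXiv:2608.20638.
- Kingma and Ba (2015). Adam: a method for stochastic optimization. *ICLR.*
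- Kyo (2026a). The precision wall. arXiv:2610.40485.
- Kyo (2026b). A self-generated floor on Adam's $\varepsilon$. arXiv:2611.01868.
- Kyo (2026c). Breaking precision walls in first-, second-, and zeroth-order optimizers. arXiv:2611.10730.
- Lee, Simchowitz, Jordan and Recht (2016). Gradient descent only converges to minimizers. *COLT.*
- Li, Wen and Lyu (2025). Adam reduces a unique form of sharpness. *NeurIPS.*
- Loh, Mireles James, Xu and Tao (2026). The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078.
- Regis and Chewi (2026). A rod flow model for Adam at the edge of stability. arXiv:2605.06821.
- Singh (2026). The loss does not see the basis, but Adam does. arXiv:2608.05136.
- Staib, Reddi, Kale, Kumar and Sra (2019). Escaping saddle points with adaptive gradient methods. arXiv:1901.09149.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
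- Xu, Chang, Xu and Zhang (2012). $L_{1/2}$ regularization. *IEEE Trans. Neural Netw. Learn. Syst.*

## Appendix A. Derivation of Proposition 1

Let $\tilde\xi_t,\tilde m_t,\tilde v_t$ be the coordinatewise relative perturbations of $\xi_t,m_t,\sqrt{v_t}$ about (5). The relative perturbation of the gradient is $\mathrm{diag}(Hz)^{-1}H\,\mathrm{diag}(z)\,\tilde\xi_t$. This matrix is similar to $H_z^{-1}H$, so it is diagonalizable with positive eigenvalues $\mu$. One of them is $1$, since $Hz=H_zz$.

Put $\alpha=\nu k_1/k\in[0,1]$. In each eigendirection the linearization is

$$\tilde m_t=-\beta_1\tilde m_{t-1}+(1+\beta_1)\mu\tilde\xi_t,\qquad\tilde v_t=\beta_2\tilde v_{t-1}+(1-\beta_2)\mu\tilde\xi_t,$$

$$\tilde\xi_{t+1}=-\tilde\xi_t+2\bigl[(1-\alpha)\mu\tilde\xi_t+\alpha\tilde m_t-\tilde v_t\bigr].$$

Its characteristic equation, before denominators are cleared, is

$$\zeta+1=2\mu(\zeta-1)\Bigl[\frac{\alpha\beta_1}{\zeta+\beta_1}+\frac{\beta_2}{\zeta-\beta_2}\Bigr].$$

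Substitute $\zeta=(1+x)/(1-x)$, so that $|\zeta|<1$ means $\mathrm{Re}\,x<0$. Put

$$A=\alpha(1-k_1),\qquad b_0=1-k_2+Ak_2,\qquad b_1=A+k_1(1-k_2).$$

The cleared equation is

$$\mu b_1x^3+\bigl(k_1+\mu(b_0-b_1)\bigr)x^2+(1+k_1k_2-\mu b_0)x+k_2=0.$$

Here $b_1>0$ and $b_0-b_1=(1-k_2)(1-k_1-A)\ge0$. By the Routh–Hurwitz criterion, stability is equivalent to

$$\bigl(k_1/\mu+b_0-b_1\bigr)(1+k_1k_2-\mu b_0)>b_1k_2. \tag{7}$$

Both factors decrease in $\mu$, so (7) at $\mu=1$ implies (7) on $(0,1]$. At $\mu=1$ it simplifies to

$$(1-k_2)(1-A)^2+k_1k_2(1+k_1)>A(1+k_1). \tag{8}$$

For Adam, $A=1-k_1$, and (8) becomes $2k_1^2+k_1k_2>1$. This proves (c). It also gives the RMSProp and Adam cases of (a), because $\beta_1\le3-2\sqrt2$ means $2k_1^2\ge1$.

For NAdam, $\alpha=\beta_1/(1+2\beta_1)\le1/3$, so both $A$ and $A(1+k_1)$ are at most $1/3$. If $\beta_2\ge0.6$, then $k_2\le1/4$, and the left side of (8) exceeds $\frac34\cdot\frac49=\frac13$.

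The sign condition in (a) suffices because

$$x^\top(H_z-H)x=\tfrac12\sum_{i,j}z_iz_jH_{ij}(z_ix_i-z_jx_j)^2.$$

For RMSProp, $k_1=1$ and $A=0$, so (7) reads $\mu(1-k_2)<1$. This is the criterion in (b). Finally, if $z$ maximizes $z^\top Hz$, flipping one sign shows that $z_i(Hz)_i\ge H_{ii}$. Hence $H\preceq d\,\mathrm{diag}(H)\preceq dH_z$, which gives the last claim of (b). ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

Implied constants do not depend on $\eta$ or $t$. Since $K$ is invertible, $\Phi$ is coercive. Choose $R$ so that the ball of radius $R-1$ contains $\{\Phi\le\Phi(W_0)+1\}$. We argue by induction on $t$, assuming $|W_j|\le R$ for $j\le t$. Step 4 closes the induction.

**Step 1: the strong block follows its cycle.** Put $\chi_t=\xi_t+aH^{-1}J^\top(Q(W_t)-y)$. While the state is bounded, Taylor expansion gives

$$r_t=J\chi_t+a\Pi(Q(W_t)-y)+O(\rho),\qquad G^u_t=H\chi_t+O(\rho). \tag{9}$$

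By (4), $W_{t+1}-W_t=O(a)$. Hence $\chi_{t+1}-\chi_t=\xi_{t+1}-\xi_t+O(a^2)$, and the state $X_t=\bigl((-1)^t\chi_t,(-1)^tm^u_{t-1},v^u_{t-1}\bigr)$ obeys

$$X_{t+1}=\mathcal F_{\varepsilon/\rho}(X_t)+O(a^2+\rho).$$

Here $\mathcal F_\epsilon$ is one step on the quadratic with denominator constant $\epsilon$, followed by a sign flip. It is smooth in $(X,\epsilon)$ where $v>0$.

The cycle is a fixed point of $\mathcal F_0$ with spectral radius below $1$. So there are a norm and a neighborhood on which $\mathcal F_\epsilon$, for all small $\epsilon$, contracts by a common factor toward a nearby fixed point. By continuity and the basin assumption, $X_t$ enters this neighborhood in a bounded number of steps, and it then stays there. Thus, for some $\lambda_0<1$ and some $z_\eta\to z$,

$$\chi_t=(-1)^tz_\eta+O(\lambda_0^t+a^2+\rho). \tag{10}$$

Enlarge $\lambda_0$ so that $\lambda_0\ge\max(\beta_1,\sqrt{\beta_2})$, and fix $\lambda\in(\lambda_0,1)$. Until (14), $K$ and $\theta$ stand for $B(Jz_\eta)$ and $\theta_\eta$.

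**Step 2: the response to an alternating gradient.** Consider one weak coordinate, and let $\mathcal U_t=n_t/(\theta\sqrt{v_t}+1-\theta)$. Suppose its gradients are $G_{t-j}=(-1)^jb+c+d_j$ for $0\le j\le t$, with all terms bounded. We claim that

$$\mathcal U_t=k\psi'(b)+\gamma(b)\,c+O\Bigl(c^2+\lambda_0^t+\sum_j\lambda_0^j|d_j|\Bigr). \tag{11}$$

The numerator is linear in the gradient history, and $\sqrt{v_t}$ is a weighted Euclidean norm of it. The denominator is at least $1-\theta$. So dropping the $d_j$ and extending the history to the infinite past costs only the last two error terms.

For that history, $n_t=kb+c$ and $v_t=b^2+2k_2bc+c^2$. Write $\sqrt{v_t}=|b|+x$. The triangle inequality gives $|x|\le|c|$, and squaring gives $bx=k_2|b|c+O(c^2)$. Therefore

$$\frac{kb+c}{P(b)+\theta x}=\frac{kb+c}{P(b)}-\frac{\theta kk_2|b|c}{P(b)^2}+O(c^2).$$

This proves (11), uniformly in $b$, including near $b=0$.

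**Step 3: averaging.** Define

$$\Lambda_t=\lambda^t+\max_{j\le t}\lambda^{t-j}|W_j|,\qquad E_t=(a^2+\rho)\Lambda_t+\lambda^t.$$

Then $\Lambda_{t-j}\le\lambda^{-j}\Lambda_t$, and likewise for $E_t$. Since $n^w_t=O(\Lambda_t)$, we have $W_{t+1}-W_t=O(a\Lambda_t)$ and $\Lambda_{t+1}=O(\Lambda_t)$. By (9) and (10),

$$G^w_t=(-1)^tKW_t+a\nabla F(W_t)+O(E_t). \tag{12}$$

In particular,

$$G^w_{t-j}=(-1)^{t-j}KW_t+O\bigl((j+1)\lambda^{-j}(a\Lambda_t+\lambda^t)\bigr).$$

Let $\phi(W)=\psi'(KW)$, a Lipschitz map. Apply (11) with $c=0$. The errors are summable because $\lambda_0<\lambda$, and we get

$$W_{t+1}-W_t=-2a(-1)^t\phi(W_t)+O(E_t).$$

For $Z_t=(W_t+W_{t+1})/2$ this implies

$$W_t=Z_t+a(-1)^t\phi(Z_t)+O(E_t),\qquad Z_{t+1}-Z_t=O(E_t). \tag{13}$$

Insert (13) into (12) and use $\nabla\Phi=\nabla F+K\phi$. For $-1\le j\le t$,

$$G^w_{t-j}=(-1)^{t-j}KZ_t+a\nabla\Phi(Z_t)+O\bigl((j+2)\lambda^{-j}E_t\bigr).$$

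Now apply (11) at times $t$ and $t+1$, with $b=\pm(KZ_t)_i$ and $c=a\,\partial_i\Phi(Z_t)$. Here $c^2=O(E_t)$, because $\nabla\Phi(0)=0$. The alternating terms cancel in $Z_{t+1}-Z_t=-\frac ak(\mathcal U_t+\mathcal U_{t+1})$, which leaves

$$Z_{t+1}-Z_t=-a^2\Gamma(Z_t)\nabla\Phi(Z_t)+O(aE_t).$$

Replacing $K$ and $\theta$ by their limits changes the drift by $o(a^2)|Z_t|$. Since $\rho=o(a)$, we obtain

$$Z_{t+1}=Z_t-a^2\Gamma(Z_t)\nabla\Phi(Z_t)+o(a^2)\Lambda_t+O(a\lambda^t). \tag{14}$$

**Step 4: parts (a) and (b).** Equation (14) is an Euler scheme for a locally Lipschitz field, with total error $o(1)$ over $\tau/a^2$ steps. Also $W_t-Z_t=O(a)$. Gronwall's inequality gives the first claim of (a).

The function $\Phi$ is $C^1$, and it is smooth on each of the finitely many relatively open cones where the signs of $KW$ are constant. By Sard's theorem on each cone, its critical values have measure zero. They form a closed set, by coercivity. So, given $\epsilon\in(0,1/2)$, we can choose finitely many closed intervals of positive length, free of critical values, such that every subinterval of $[\min\Phi,\Phi(W_0)+1]$ of length $\epsilon$ contains one.

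When $\Phi(Z_t)$ lies in a chosen interval, $|\nabla\Phi(Z_t)|$ is bounded below. Since $\nabla\Phi$ is locally Lipschitz, (14) then gives $\Phi(Z_{t+1})\le\Phi(Z_t)+O(a\lambda^t)$. These possible increases sum to $O(a)$, and any single step changes $\Phi$ by $O(a)$. For small $a$, no chosen interval can therefore be crossed upward. This closes the induction and proves the second claim of (a).

For (b), take a small annulus about the strict local minimum, on which $\Phi$ exceeds the minimum value by a positive margin. At some fixed time $\tau$, the flow is inside the annulus, with excess less than half that margin. By (a), the iterates follow it there and can never enter the annulus afterwards. Their steps are too short to jump over it. The annulus is arbitrarily small, which proves (b).

**Step 5: part (c).** Near zero,

$$\Gamma(Z)\nabla\Phi(Z)=\frac2{k(1-\theta)}\Bigl(\frac{K^2}{1-\theta}-B(\Pi y)\Bigr)Z+O(|Z|^2),$$

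and the matrix is positive definite. By (b) and (14), there are $c,\tau_1>0$ such that for all $t\ge\tau_1/a^2$,

$$|Z_{t+1}|\le(1-2ca^2)|Z_t|+o(a^2)\Lambda_t+O(a\lambda^t). \tag{15}$$

From $|W_j|\le|Z_j|+O(a\Lambda_j)$ we get $\Lambda_t\le2\lambda^t+2\max_{j\le t}\lambda^{t-j}|Z_j|$.

Choose $C\ge1$, independent of $\eta$, so that $|Z_j|\le C(1-ca^2)^j$ for $j\le\lceil\tau_1/a^2\rceil$. Suppose this bound holds up to some $t\ge\tau_1/a^2$. Then $\Lambda_t\le4C(1-ca^2)^t$, and $a\lambda^t=o(a^2)(1-ca^2)^t$. By (15) the bound holds at $t+1$. It therefore holds for all $t$, and (c) follows from $|W_t|\le\Lambda_t$.

**Step 6: part (d).** For every $\theta$ we have $P(b)\le1+|b|$. Hence, with $c>0$ depending only on $K$,

$$W^\top\nabla\Phi(W)\ge2|\Pi Q(W)|^2-2\langle\Pi Q(W),y\rangle+c\,\frac{|W|^2}{1+|W|}.$$

The first two terms together are at least $-C|y||W|^2$, and also at least $-|y|^2/2$. Use the first bound for $|W|\le1$ and the second for $|W|\ge1$. For small $|y|$ the right side is positive at every $W\ne0$, and also $K^2\succ(1-\theta)B(\Pi y)$. So zero is the only critical point of the coercive function $\Phi$, and the flow converges to it. ∎

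**Proof of Corollary 1.** Let $\ell=\sigma/\omega^2$ and $\hat f(W)=W^2+K^2/(2\kappa P(KW))$. By (3), $\hat f(W)$ is the limit of $f(\omega W)/\omega^2$ for $W>0$, and $\sigma_c/\omega^2\to\min\hat f$. Moreover,

$$\Phi'(W)=2\kappa W\bigl(\hat f(W)-\ell\bigr).$$

If $\ell<\min\hat f$, Theorem 1(c) applies. Suppose $\ell>\min\hat f$. The function $\hat f$ is strictly convex on $W>0$ and exceeds $W^2$. So the flow from $\sqrt\ell$ decreases to the largest root of $\hat f=\ell$, which is a strict local minimum of $\Phi$. Theorem 1(b) applies.

Now let $\theta=1$. With zero initial buffers and $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $|n_t|\le C\sqrt{v_t}$. So $W$ still moves by $O(a)$ per step, and Step 1 is unchanged.

Fix a small $\epsilon>0$. After a bounded number of steps, $|W_t|\ge\epsilon$ implies $|G^w_t|\ge|K|\epsilon/2$, which bounds the denominator below. Steps 2–4 thus apply on every stretch where $|W_t|\ge\epsilon$, with time counted from the start of the stretch. If $\ell>\min\hat f$, the flow stays away from zero and nothing changes.

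If $\ell<\min\hat f$, then $\Phi$ is strictly increasing in $|W|$, and the iterates reach $|W|\le2\epsilon$. Every later stretch starts at $|W|\le\epsilon+O(a)$, and $\Phi$ rises by only $o(1)$ on any stretch. So $|W_t|\le3\epsilon$ from then on. Minimizing $W^2+|K|/(2\kappa W)$ gives the stated constant. ∎

## Appendix C. Proof of Theorem 2

**The cycle.** The rows of $J$ are independent centered Gaussian vectors with covariance $H^0/N$, where $H^0=2(I+q_1q_1^\top)$. The matrix

$$H^0_z-H^0=2\bigl(\|q_1\|_1\,\mathrm{diag}|q_{1,i}|-q_1q_1^\top\bigr)$$

annihilates $z$. By interlacing, its other eigenvalues are at least $2\mu_q$.

The Gaussian sample covariance bound and Bernstein's inequality (Vershynin, 2018, Sections 4.7 and 2.8) give, with probability at least $1-1/(2V)$,

$$\|H-H^0\|\le C\sqrt{V/N},\qquad\|(H-H^0)z\|_\infty\le C\sqrt{V\log V/N}.$$

So $H_z-H$ is within $\mu_q\le1$ of $H^0_z-H^0$ in operator norm, and $H\succ0$. The matrix $H_z-H$ annihilates $z$ exactly and is positive on $z^\perp$. Hence $H\preceq H_z$, and Proposition 1(a) applies. This is the certificate argument used for sign synchronization (Bandeira, 2018).

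**The coupling.** On each weak column, $K$ acts as $2\mathcal A^\ast\mathcal A(zq_1^\top+q_1z^\top)$. The determinant of this matrix is a polynomial in the $A_j$. It is nonzero when $A_1=I$ and the other $A_j$ vanish, since $z^\top q_1>0$. So $K$ is almost surely invertible.

**Restricted isometry.** By Candès and Plan (2011, Theorem 2.3), if $N\ge CVD$, then with probability at least $1-Ce^{-cN}$,

$$|\mathcal A(X)|\ge\tfrac12\|X\|_F\qquad\text{for all symmetric }X\text{ of rank at most }2D. \tag{16}$$

For large $C_1$, all these events hold together with probability at least $1-1/V$. Put $\ell=\sigma/\omega^2$, so that $y=\ell\mathcal A(M_2)$.

**Part (a).** Theorem 1(c,d) gives $w_t\to0$ for small $\ell$. The first column stays within $O(\rho)$ of $q_1$, which is orthogonal to $q_D$. So every estimate $X$ in the statement has $q_D^\top Xq_D=O(\rho^2)=o(\sigma)$, whereas $q_D^\top M^\ast q_D=\sigma$.

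**Part (b).** Take $\ell\ge1$. At the true values, $F(W_0)=0$ and $|W_0|=O(\sqrt\ell)$. For every $\theta$ we have $\psi(b)\le b^2+2|b|$, so $\Phi(W_0)\le C\ell$. By Theorem 1(a), $F(Z_t)\le C\ell+o(1)$ for all $t$.

For $t\ge1/a$, (10) gives $\chi_t+\chi_{t+1}=o(a)$. Hence

$$\mathcal A(\bar U_t\bar U_t^\top-M^\ast)=\omega^2\bigl[\Pi(Q(Z_t)-y)+o(1)\bigr].$$

By (16), $e(\bar U_t\bar U_t^\top)\le C/\sqrt\ell+o(1)$, which is below $0.05$ for large $\ell$.

**Part (c).** If $(1-\theta)\ell$ is small, then $K^2\succ(1-\theta)B(\Pi y)$. So zero attracts the flow locally, and Theorem 1(c) applies. ∎

## Appendix D. Proof of Theorem 3 and Corollary 2

Write $\delta=1-\beta_2$ and $\bar\beta=\beta_1/(1-\beta_1)$. The hypotheses bound the rescaled residual, gradients and buffers. They also give $u_{t+1}-u_t=O(\rho)$.

**The strong residual has bounded sums.** Let $J_t=h'(u_t)$, let $\Pi_t$ project onto the orthogonal complement of its range, and let $P^u_t$ be the diagonal matrix of strong denominators in (4). Define the pseudoinverse

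$$\Xi_t=\bigl(J_t(P^u_t)^{-1}J_t^\top\bigr)^+.$$

By constant rank and the lower bound on $v^u_t$, both $\Pi_t$ and $\Xi_t$ are bounded and change by $O(\rho+\delta)$ per step.

Let $\bar r_t=\beta_1\bar r_{t-1}+(1-\beta_1)r_t$, with $\bar r_{-1}=0$. Then

$$m^u_t=J_t^\top\bar r_t+O(\rho+\beta_1^t),\qquad r_t=\bar r_t+\bar\beta(\bar r_t-\bar r_{t-1}).$$

Expand $h(u_{t+1})-h(u_t)$ to first order and multiply by $\Xi_t$. This gives

$$(I-\Pi_t)\bar r_t=-\frac k{2\rho}\,\Xi_t\bigl(h(u_{t+1})-h(u_t)\bigr)+O(\rho+\beta_1^t).$$

Expanding $h$ from $u_t$ to the nearest point of $\mathcal M$ gives $\Pi_th(u_t)=O(\rho^2)$. Define the bounded symmetric matrix

$$S_t=B\Bigl(-\frac k{2\rho}\Xi_th(u_t)+\bar\beta(I-\Pi_t)\bar r_{t-1}\Bigr).$$

The preceding identities combine to

$$B(r_t)=S_{t+1}-S_t+R_t,\qquad R_t=aB\bigl(\Pi_t(Q(W_t)-y)\bigr)+O(\rho+\delta+\beta_1^t). \tag{17}$$

**A Lyapunov function.** We now drop the superscript $w$. Let $P_t$ be the diagonal matrix of weak denominators, which is bounded above and below, and put $\bar a=2a/k$. Then $W_{t+1}=W_t-\bar aP_t^{-1}m_t$.

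We have $|m_t|\le\beta_1|m_{t-1}|+C|W_t|$ and $|W_{t+1}-W_t|\le Ca|m_t|$. For small $a$, induction gives $|m_{t-1}|+|m_t|\le C|W_t|$, and hence $|W_{t+1}|=(1+O(a))|W_t|$. We may assume $W_0\ne0$, since otherwise $W_t$ vanishes identically. Define

$$Y_t=S_tW_t-\bar\beta m_{t-1},\qquad\mathcal V_t=W_t^\top P_tW_t+2\bar a\,W_t^\top Y_t+2\bar a^2\,Y_t^\top P_t^{-1}Y_t.$$

Then $\mathcal V_t\asymp|W_t|^2$.

First hold $P=P_t$ fixed. Mark time $t+1$ by a prime, and write $\langle x,x'\rangle_\ast=x^\top P^{-1}x'$. From (17) and $G_t=m_t+\bar\beta(m_t-m_{t-1})$,

$$Y'-Y=m-RW+S'(W'-W).$$

Also $S'W=Y'+\bar\beta m+O(a|W|)$. The three forms in $\mathcal V$ therefore change by

$$\begin{aligned}
\Delta(W^\top PW)&=-2\bar a\,W^\top m+\bar a^2|m|_\ast^2,\\
\Delta(W^\top Y)&=W^\top m-W^\top RW-\bar a\,\langle m,2Y'+\bar\beta m\rangle_\ast+O(a^2)|W|^2,\\
\Delta|Y|_\ast^2&=2\langle m,Y'\rangle_\ast-|m|_\ast^2+O(a+\|R\|)|W|^2.
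\end{aligned}$$

In their weighted sum, the terms in $W^\top m$ and $\langle m,Y'\rangle_\ast$ cancel. Adding the cost of replacing $P_t$ by $P_{t+1}$ gives

$$\mathcal V'-\mathcal V=-(1+2\bar\beta)\bar a^2|m|_\ast^2-2\bar a\,W^\top RW+O\bigl(a^3+a^2\|R\|+\|P_{t+1}-P_t\|\bigr)|W|^2. \tag{18}$$

**Summation.** We need three bounds. First,

$$W^\top B\bigl(\Pi_t(Q(W)-y)\bigr)W=2|\Pi_tQ(W)|^2-2\langle\Pi_tQ(W),y\rangle\ge-C|y||W|^2.$$

Second, each entry of $P_t$ is bounded and falls by at most $C\delta$ per step. Its total variation up to time $t$ is thus at most $C(1+\delta t)$. Third,

$$s_{\min}(B(r_j))\,|W_j|\le|G_j|\le C(|m_j|+|m_{j-1}|).$$

Divide (18) by $\mathcal V$, use $\log(1+x)\le x$, and sum over time. With the three bounds, this gives

$$\log\frac{\mathcal V_t}{\mathcal V_0}\le C-ca^2\sum_{j<t}s_{\min}(B(r_j))^2+C\bigl(a^2|y|+a^3+a\rho+\delta\bigr)t.$$

This is Theorem 3. ∎

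**Proof of Corollary 2.** Freeze the strong denominator at its initial value $H_z$. On the quadratic, each eigenvalue $\mu\in(0,1]$ of $H_z^{-1}H$ then contributes the characteristic polynomial

$$\zeta^2-(1+\beta_1)(1-2\mu)\zeta+\beta_1.$$

Its roots lie inside the unit circle, except for the simple root $-1$ at $\mu=1$. So this linear system has bounded powers. From the stated initial data its solution is $(-1)^tz$.

Consider the true run for as long as $|W_t|\le1$ and $|\chi_t-(-1)^tz|\le c_1$, with $c_1$ a small constant, and $t\le\tau/a^2$. Since $\delta t=o(1)$, the hypotheses of Theorem 3 hold with a fixed $C_0$. By (9), $s_{\min}(B(r_t))\ge s_{\min}(K)/2$. For small $|y|$, Theorem 3 therefore gives $|W_t|\le C|W_0|e^{-ca^2t}$.

On the same stretch, $(\chi_t,m^u_{t-1})$ obeys the frozen system with initial error $O(a)$ and forcing $O(\rho+\delta(t+1)+a^2|W_t|^2)$. Here $\rho=a^3/\theta_\eta^2=O(a^3)$ and $\delta\le a^5$. Summing the forcing yields

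$$|\chi_t-(-1)^tz|\le o(1)+Ca^2\sum_{j<t}|W_j|^2\le o(1)+C|W_0|^2.$$

For small $|W_0|$ this is below $c_1/2$, and also $|W_t|\le1/2$. The stretch therefore extends to $\tau/a^2$. ∎
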